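# From Detecting Treatment Effect Heterogeneity to Finding the Affected Groups: Sharp Worst-Case Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An omnibus test can show that treatment effects vary, or that some people are harmed, without saying who is affected. Suppose such a test needs $n$ observations. We determine how many are needed, in the worst case over all classes of alternatives, to name an affected subgroup and confirm it on held-out data. The order is $n\log n$ for a subgroup with an above-average effect and $n\log n+n^2v$ for a harmed subgroup, where $v\gtrsim 1/n$ bounds the variance of the conditional average effect. The setting is a randomized experiment with overlap, bounded outcomes, and conditional effects of at most half the outcome range. The number $n$ is measured in a balanced experiment with binary outcomes. The upper bounds use the test as a black box and need no smoothness, sparsity, or knowledge of the covariate law. The matching quadratic lower bound uses a test that knows the covariate law. For tests valid under every covariate law, we prove a lower bound of order $n^2/\log^4 n$ when $v$ is constant. We also show that any gain from targeting that can be certified with $n$ observations can be attained, up to a small multiple of $n^{-1/2}$, with $O(n+n^2v)$ observations. The upper bounds extend to unconfounded studies under $L^4$ rates for the nuisance estimators.

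## 1 Introduction

Evidence that a policy affects people differently is most useful when it says who is affected. An agency that learns that a training program lowers the earnings of some participants will want to know whom to stop enrolling. A regulator who learns that a drug harms some patients will want to describe them on the label.

Lapenta, Strittmatter and Vergara Merino (2026) propose an omnibus test of whether the conditional average treatment effect (CATE) is constant in chosen covariates. They contrast it with methods that learn a score or a set of groups and then validate it. Their test does not have to learn anything about the shape of the CATE, and they recommend it as a preliminary to the study of particular groups. This raises a question that their paper leaves open. How far ahead of the second step can the first one be? In principle, a test might prove with a small sample that someone is harmed, while no feasible sample reveals a harmed group.

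This paper answers the question up to constant factors, in the worst case over all classes of alternatives. We work with bounded outcomes and CATEs of at most half the outcome range. Suppose that a test detects the alternatives with $n$ observations from a balanced binary-outcome experiment, and that their CATE variance is at most $v\gtrsim1/n$. The worst-case cost of finding a subgroup and confirming it on held-out data is as follows.

| Null hypothesis rejected | Subgroup to be found | Order of the sample size |
|---|---|---|
| The CATE is constant | Effect above the population average | $n\log n$ |
| The CATE is nonnegative | Negative average effect | $n\log n+n^2v$ |

Detectable variation can thus be located at a logarithmic cost. Detectable harm can be quadratically harder to locate, but no harder. The bounds contain no measure of the complexity of the CATE.

The harm bound follows from a more general result. Given any statistic of $n$ observations, $O(n+n^2v)$ observations suffice to construct an effect function under which that statistic behaves as it does under the truth. This converts a lower confidence bound on the gain from targeting into a treatment rule that nearly delivers the bound. When the covariate law is known, it also converts a test of any convex hypothesis about the CATE into an explicit linear contrast that refutes the hypothesis.

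**Related Literature.** Three strands of work are relevant.

The first develops global tests. Homogeneity is tested by Crump et al. (2008), Lapenta et al. (2026), Lu and Song (2026) and Yu (2026). Sign restrictions are tested by Gail and Simon (1985) and Dukes et al. (2024). Our reductions take a test as their input.

The second learns and validates groups or treatment rules. Chernozhukov et al. (2025), Imai and Li (2025) and Wager (2024) validate a given learner on held-out data. Kitagawa and Tetenov (2018) and Reeve et al. (2023) obtain optimal rates under complexity or smoothness restrictions. In our results, the existence of a powerful test replaces such restrictions.

The third compares testing with learning, and it contains the closest work. Kong and Valiant (2018) and Kong et al. (2020) show that, in linear models with $k$ covariates of known distribution, the performance of the best predictor or policy can be estimated from about $\sqrt k$ observations, although learning it takes about $k$. We show that no class of alternatives has a larger than quadratic gap in our setting. Our lower bound borrows their moment estimator. It excludes the discovery of any non-negligible harmed group, which is more than excluding a near-optimal rule. Vadhan (2017) and Kothari and Livni (2018) obtain learners, at polynomial cost, from algorithms that distinguish a concept class from random labels. Gerber et al. (2023) construct separating sets at or near the minimax testing rate for several specific classes. Pensia et al. (2024) show that reducing each observation to one bit costs a logarithmic factor when testing two simple hypotheses. Our $n\log n$ term is the counterpart of that result when the set must be learned.

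Our method also has antecedents. The correction loop is the one used for regularity lemmas, multicalibration and outcome indistinguishability (Trevisan et al., 2009; Hébert-Johnson et al., 2018; Dwork et al., 2021). With the usual hybrid argument and fresh data, it would take about $n^2$ steps of $n$ observations each. We reduce the number of steps to about $1+nv$ by combining the multilinear extension of Owen (1972) with the decomposition of Hoeffding (1948). The order $n^2$ has Bayesian analogues in finite de Finetti and correlation-rounding bounds (Diaconis and Freedman, 1980; Raghavendra and Tan, 2012). We select thresholds by exponential weights, as in Catoni (2007).

**Outline.** Section 2 explains the ideas. Section 3 states the main result and the reductions behind it. Section 4 gives the lower bounds. Section 5 allows estimated nuisance functions, and Section 6 concludes. All proofs are in the Appendix.

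## 2 Intuition and Overview of the Results

Let $D\in\{0,1\}$ be the treatment and $Y(0),Y(1)\in[0,1]$ the potential outcomes. Let $X$, with law $Q$, contain the covariates that may define subgroups. This is the vector called $X_c$ by Lapenta et al. (2026), but its dimension is unrestricted here. Write

$$\tau(x)=\mathrm E\{Y(1)-Y(0)\mid X=x\},\qquad \delta_0=\mathrm E\,\tau(X),\qquad \delta(A)=\mathrm E\{\tau(X)\mid X\in A\}.$$

We consider two null hypotheses,

$$\mathcal H_0^{\rm hom}:\ \tau\text{ is constant},\qquad\qquad \mathcal H_0^{\rm harm}:\ \tau\ge0 .$$

A set $A$ with $Q(A)>0$ refutes the first if $\delta(A)>\delta_0$ and the second if $\delta(A)<0$. We call the relevant statement the *claim* about $A$.

An example shows why the two problems differ. Divide the population into $k$ pairs of equal cells. In each pair, one cell has effect $3a$ and the other has effect $-a$, in unknown order. The product of the two effects is negative, which is impossible if nobody is harmed. Pairs with an observation in both cells appear once the sample size exceeds about $\sqrt k$, and their outcomes reveal the sign of the product.

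Naming a harmed group is much harder. A cell about which little is known has expected effect close to $a>0$. Weak evidence can select cells whose mean lies slightly above or below $a$, which refutes homogeneity. Pushing the mean below zero requires strong evidence about individual pairs.

To see why the gap is at most quadratic, maintain a candidate effect function $f$. Suppose the test behaves differently under $f$ and under $\tau$. Differentiating a smoothed version of the test with respect to the outcomes gives a function $G$. Its inner product with $\tau-f$ is of order one, and its squared norm is $O(n)$. A step of size $1/n$ along $G$ then reduces the squared distance to $\tau$ by about $1/n$. A constant starting value is at squared distance about $v$, so there can be only about $nv$ such steps. Each uses $O(n)$ observations.

The final candidate may still be far from $\tau$. However, the test rejects under it, so it must be negative somewhere. We use the same loop to make its negative predictions correct on average. A level set of the candidate is then a harmed group.

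## 3 Finding Subgroups in Randomized Experiments

### 3.1 Formulating the Problem

**Assumption 3.1.** The observations $(X_i,V_i)$ are iid, with $\mathrm E\{V\mid X\}=\tau(X)$ and $|V|\le B$ for a known $B\ge1$.

**Assumption 3.2.** The function $\tau$ belongs to the set $\mathcal F$ of measurable functions with values in $[-1/2,1/2]$.

Assumption 3.1 holds for the inverse-probability-weighted score when assignment probabilities are known and bounded away from zero and one. It also holds for the doubly robust score with any fixed bounded regression functions. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$. We also write $f_\pm=\max(\pm f,0)$ and $v(\tau)=\operatorname{Var}\tau(X)$. Procedures may randomize, and all maps are taken to be jointly measurable.

We measure the cost of detection in a *benchmark experiment*. For an effect function $f$, draw $X\sim Q$, assign $D$ by a fair coin, and let $Y$ be binary with

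$$\Pr(Y=1\mid X,D)=\{1+(2D-1)f(X)\}/2 .$$

The sign $R=(2D-1)(2Y-1)$ has conditional mean $f(X)$, and $D$ is independent of $(X,R)$. Any test therefore has the same rejection probabilities as some $[0,1]$-valued function $\psi$ of the pairs $(X_i,R_i)$. We write $\mathrm E_f$ and $\Pr_f$ for this experiment, with $Q$ understood.

Fix $0<\alpha<\beta<1$. A class $\mathcal A$ of pairs $(Q,\tau)$ is *detectable with $n$ observations* if there is one function $\psi$ of $n$ pairs such that, for every $(Q,\tau)\in\mathcal A$,

$$\mathrm E_\tau\psi\ge\beta,\qquad \mathrm E_f\psi\le\alpha\quad\text{for all }f\in\mathcal F\text{ that satisfy the null}.\tag{1}$$

This holds whenever some test has size at most $\alpha$ and power at least $\beta$ uniformly over a model that contains the benchmark experiments. The test may be tailored to $\mathcal A$.

A *subgroup procedure with budget $N$* divides $N$ observations into a training part and a hold-out part. It chooses a set $\widehat A$ from the first part and decides from the second whether to confirm the claim about $\widehat A$. For every value of the training data, a false claim must be confirmed with probability at most $\alpha$.

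Let $N^*(\mathcal A)$ be the smallest budget at which some procedure confirms a true claim with probability at least $\beta$. This must hold for every $(Q,\tau)\in\mathcal A$ and every score satisfying Assumption 3.1. Define

$$\mathcal N(n,v)=\sup\{N^*(\mathcal A):\ \mathcal A\text{ is detectable with }n\text{ observations and }v(\tau)\le v\text{ on }\mathcal A\}.$$

The supremum ranges over all covariate spaces. A superscript indicates the null hypothesis.

### 3.2 The Cost of Finding a Subgroup

> **Proposition 3.1.** Let Assumptions 3.1 and 3.2 hold. There are positive constants $c,C,C_0$, depending only on $(\alpha,\beta,B)$, such that whenever $C_0/n\le v\le1/4$:
>
> (a) $c\,n\log n\ \le\ \mathcal N^{\rm hom}(n,v)\ \le\ C\,n\log n$;
>
> (b) $c\,(n\log n+n^2v)\ \le\ \mathcal N^{\rm harm}(n,v)\ \le\ C\,(n\log n+n^2v)$.

The procedures behind the upper bounds depend on $\mathcal A$ only through the test $\psi$, and they do not use $Q$. Their hold-out step compares sample means and has level $\alpha$ under every law satisfying Assumption 3.1. A mistaken choice of $\mathcal A$ can therefore cost power but not validity.

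Part (b) has two regimes. If $v\lesssim(\log n)/n$, as under the usual root-$n$ local alternatives, harm is no harder to locate than heterogeneity. Above that threshold, the worst-case cost is about $nv$ times the cost of detection.

### 3.3 Learning from a Test

The next result is the main tool. The statistic and the weight function in it may depend on the candidate.

> **Proposition 3.2.** Let Assumptions 3.1 and 3.2 hold, and let $0<\varepsilon<1/4$. For each $f\in\mathcal F$, let $\psi_f$ be a $[0,1]$-valued function of $n$ pairs and let $w_f$ be a bounded function of $x$. There is an estimator $\widehat f\in\mathcal F$, computed from these objects and $N$ observations, with the following property. If $N\ge C(\varepsilon,B)\{n+n^2v(\tau)\}$, then with probability at least $1-\varepsilon$ the function $f=\widehat f$ satisfies
> $$|\mathrm E_\tau\psi_f-\mathrm E_f\psi_f|\le\varepsilon,\qquad |\langle w_f,\tau-f\rangle|\le\varepsilon\|w_f\|/\sqrt n .\tag{2}$$

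The first inequality says that the statistic cannot tell $\widehat f$ from $\tau$. The second says that $\widehat f$ predicts a chosen weighted effect correctly. The estimator does not need to know $Q$ or $v(\tau)$.

> **Proposition 3.3.** Let Assumptions 3.1 and 3.2 hold. Let $\mathcal C\subset\mathcal F$ be nonempty, convex and closed in $L^2(Q)$, and suppose that the projection onto $\mathcal C$ is known. Let a function $\psi$ of $n$ pairs satisfy $\mathrm E_h\psi\le\alpha$ for all $h\in\mathcal C$, and let $0<\varepsilon\le(\beta-\alpha)/4$. There is a function $\widehat w$, computed from $N$ observations, with the following property. If $\mathrm E_\tau\psi\ge\beta$ and $N\ge C(\varepsilon,B)\{n+n^2v(\tau)\}$, then with probability at least $1-\varepsilon$,
> $$\|\widehat w\|\ge\frac{\beta-\alpha}{2\sqrt n},\qquad \langle\widehat w,\tau\rangle-\sup_{h\in\mathcal C}\langle\widehat w,h\rangle\ge\frac{\|\widehat w\|^2}{2}.$$

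The contrast $\widehat w$ separates $\tau$ from the entire null. Examples of $\mathcal C$ include monotonicity in a covariate and irrelevance of one covariate given the others. The projection generally depends on $Q$. For $\mathcal H_0^{\rm harm}$ it is $f\mapsto f_+$, which does not.

Relative to treating everyone, withholding treatment from $A$ gains $W(A)=-\int_A\tau\,dQ$. The largest possible gain is $W^*(\tau)=\int\tau_-\,dQ$.

> **Proposition 3.4.** Let Assumptions 3.1 and 3.2 hold, and let $0<\varepsilon<1$. Let $\widehat L$ be a function of $n$ pairs with $\Pr_f\{\widehat L>W^*(f)\}\le\alpha$ for all $f\in\mathcal F$. There is a set $\widehat A$, computed from $N$ observations, with the following property. If $\Pr_\tau(\widehat L\ge g)\ge\beta$ and $N\ge C(\varepsilon,\alpha,\beta,B)\{n+n^2v(\tau)\}$, then
> $$\Pr\{W(\widehat A)\ge g-\varepsilon/\sqrt n\}\ge1-\varepsilon .$$
> The construction does not depend on $g$.

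A gain that can be certified for an unspecified rule can thus be nearly attained by an explicit one.

## 4 Lower Bounds

The quadratic term is a cost of finding the group. It does not come from the hold-out requirement.

> **Proposition 4.1.** There is an absolute constant $g_0>0$ with the following property. For each $\varepsilon\in(0,1)$ there are $c,C_0>0$, depending on $(\varepsilon,\alpha,\beta)$, such that whenever $C_0/n\le v\le1/4$, some covariate law $Q$ and some class of functions $\tau\in\mathcal F$ with $v(\tau)\le v$ satisfy:
>
> (a) There is a function $\widehat L$ of $n$ pairs with $\Pr_f\{\widehat L>W^*(f)\}\le\alpha$ whenever $|f|\le1$, and $\Pr_\tau(\widehat L\ge g_0v)\ge\beta$ throughout the class.
>
> (b) For every set $\widehat A$ computed from at most $c\,n^2v$ benchmark observations, some $\tau$ in the class has
> $${\Pr}_\tau\Big\{W(\widehat A)>0\ \text{ and }\ Q(\widehat A\cap\{\tau\ne0\})>v\,e^{-c(nv)^2}\Big\}\le\varepsilon .$$

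For constant $v$, a sample of size $n$ proves that targeting yields a fixed positive gain. Yet with $cn^2$ observations, every method is likely to gain at most an exponentially small amount. The quadratic order in Proposition 3.4 is therefore sharp as well.

The bound $\widehat L$ above relies on the covariate law. The next result uses tests that do not.

> **Proposition 4.2.** There is $c>0$, depending on $(\alpha,\beta)$, such that the following holds for all large $n$. In each case the covariate is scalar, and the class is detectable with $n$ observations by a test that has level $\alpha$ under every covariate law.
>
> (a) For either null, some class with $v(\tau)\le1/(cn)$ has $N^*(\mathcal A)\ge c\,n\log n$.
>
> (b) For $\mathcal H_0^{\rm harm}$, some class has $N^*(\mathcal A)\ge c\,n^2/\log^4n$.

## 5 Beyond Randomized Experiments

Let $\widetilde X$ be a vector of controls that contains $X$. Write $\pi(\widetilde X)=\mathrm E\{D\mid\widetilde X\}$ and $\mu_d(\widetilde X)=\mathrm E\{Y\mid\widetilde X,D=d\}$.

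**Assumption 5.1.** (i) The data are iid, $(Y(0),Y(1))$ is independent of $D$ given $\widetilde X$, and $0<\pi<1$. (ii) The estimators $\widehat\pi,\widehat\mu_0,\widehat\mu_1$ come from an independent sample. They satisfy $0\le\widehat\mu_d\le1$ and $\kappa\le\widehat\pi\le1-\kappa$ for some $\kappa>0$.

Form the doubly robust score

$$\widehat V=\widehat\mu_1-\widehat\mu_0+\frac{D(Y-\widehat\mu_1)}{\widehat\pi}-\frac{(1-D)(Y-\widehat\mu_0)}{1-\widehat\pi}.$$

Set $B=2(1+1/\kappa)$, and draw $V\in\{-B,B\}$ with conditional mean $\widehat V$.

> **Proposition 5.1.** Let Assumptions 3.2 and 5.1 hold, and apply the procedures of Section 3 to $N$ such scores. Conditionally on the nuisance estimators, each guaranteed success probability falls by at most
> $$r_N=\sqrt N\,\|\widehat\pi-\pi\|_{L^4}\big(\|\widehat\mu_0-\mu_0\|_{L^4}+\|\widehat\mu_1-\mu_1\|_{L^4}\big).$$
> The probability of confirming a false claim is at most $\alpha+r_N$.

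Errors of order $o_P(N^{-1/4})$ suffice. This is the rate assumed by Lapenta et al. (2026), but we require it in $L^4$ rather than $L^2$.

## 6 Conclusions

A powerful omnibus test carries enough information to locate the effects that it detects. In the setting studied here, doing so costs a logarithmic factor for heterogeneity and up to a squaring of the sample size for harm. Both costs are attained.

Several questions remain. The constants are not optimized, and we do not analyze computation. The $n\log n$ lower bound concerns confirmation on held-out data. For tests valid under every covariate law, a factor $\log^4n$ separates our bounds at constant $v$. Difference-in-differences and instrumental-variables designs are not covered.

## Appendix A: Proofs of Propositions 3.2–3.4

Throughout, $\rho=\beta-\alpha$, and "clip" means truncate pointwise to $[-1/2,1/2]$. For $f,h\in\mathcal F$, the Kullback–Leibler divergence between the laws of one benchmark pair is at most their $\chi^2$ divergence, $\int(h-f)^2/(1-f^2)\,dQ\le\frac43\|h-f\|^2$. Pinsker's inequality then gives, for every $[0,1]$-valued function $\psi$ of $n$ pairs,

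$$|\mathrm E_h\psi-\mathrm E_f\psi|\le\sqrt n\,\|h-f\|.\tag{A.1}$$

**Lemma A.1.** *Let $\psi$ be a $[0,1]$-valued function of $n$ pairs, and let $f\in\mathcal F$. Put $\Delta=\mathrm E_\tau\psi-\mathrm E_f\psi$ and $m=\lceil3B^2n\rceil$. From $\psi$, $f$ and $m$ observations one can compute a number $\widehat\Delta$ and a function $G$ such that:*

*(i) $\mathrm E\widehat\Delta=\Delta$ and $\operatorname{Var}\widehat\Delta\le4/9$;*

*(ii) $\mathrm E\|G\|^2\le m/9$;*

*(iii) $\mathrm E\langle G,\tau-f\rangle=\Delta$ and $\operatorname{Var}\langle G,\tau-f\rangle\le3B^2$.*

*Proof.* **Construction.** Averaging over permutations, we may assume that $\psi$ is symmetric. Let $T$ be the average of $\psi$ over all $n$-subsets of $m$ pairs. Extend $T$ from signs to real numbers so that it is affine in each sign separately. Let $\partial T(x;z_2,\dots,z_m)$ be its slope in the first sign when the first covariate is $x$. For $s\in[0,1]$ define

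$$Z_i^s=\big(X_i,\ f(X_i)+s\{V_i-f(X_i)\}\big),\qquad T_s=T(Z_1^s,\dots,Z_m^s),$$

$$\widehat\Delta=T_1-T_0,\qquad g_i(x)=m\int_0^1\partial T\big(x;(Z_j^s)_{j\ne i}\big)\,ds,\qquad G=\frac1m\sum_{i=1}^m g_i .$$

Differentiating $T_s$ in $s$ and integrating gives

$$\widehat\Delta=\frac1m\sum_{i=1}^mH_i,\qquad H_i=g_i(X_i)\{V_i-f(X_i)\}.\tag{A.2}$$

**Second moments.** Fix $s$ and put $\tau_s=f+s(\tau-f)\in\mathcal F$. Let $T=\sum_{I\subset\{1,\dots,m\}}T^I$ be the Hoeffding decomposition in the benchmark experiment with effect $\tau_s$. Thus $T^I$ depends only on the pairs in $I$ and is centered in each of them. Averaging over subsets multiplies the variance of the order-$r$ part of $\psi$ by $\binom nr/\binom mr\le(3B^2)^{-r}$. Since $\operatorname{Var}\psi\le1/4$, the numbers

$$\omega_r=(3B^2)^r\sum_{|I|=r}\mathrm E_{\tau_s}(T^I)^2$$

satisfy $\sum_{r\ge1}\omega_r\le1/4$.

Any square-integrable function of one benchmark pair can be written as $a(X)+b(X)\{R-\tau_s(X)\}$. Its second moment is at least $\|a\|^2+\frac34\|b\|^2$. Consider two linear maps on such functions.

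- Substituting $Z^s$ for the pair gives $a(X)+s\,b(X)\{V-\tau(X)\}$, with second moment at most $\|a\|^2+B^2\|b\|^2$. This map fixes constants and preserves means.
- Taking the slope gives $b(X)$. This map sends constants to zero.

Both maps have squared operator norm at most $4B^2/3$. Operator norms multiply under tensor products of Hilbert spaces. Applying one of the maps in each coordinate of $I$ therefore multiplies the second moment of $T^I$ by at most $(4B^2/3)^{|I|}$.

Substitution in every coordinate turns $T$ into $T_s$. The images of the $T^I$ remain centered in each coordinate of $I$, so they remain orthogonal. Hence

$$\mathrm ET_s=\mathrm E_{\tau_s}\psi,\qquad \operatorname{Var}T_s\le\sum_r(4/9)^r\omega_r\le1/9 .$$

This proves (i).

Now take the slope in coordinate 1 and substitute in the others. This gives $S=\partial T(X_1;Z_2^s,\dots,Z_m^s)$. Only sets $I\ni1$ contribute, and their images are again orthogonal. Let $\mathsf P_j$ be the orthogonal projection that subtracts from a random variable its expectation over observation $j$. Only sets $I\supset\{1,2\}$ contribute to $\mathsf P_2S$. By symmetry,

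$$\mathrm ES^2\le\sum_r\frac rm\Big(\frac49\Big)^r\omega_r\le\frac1{9m},\qquad \mathrm E(\mathsf P_2S)^2\le\sum_r\frac{r(r-1)}{m(m-1)}\Big(\frac49\Big)^r\omega_r\le\frac1{7m(m-1)} .$$

Jensen's inequality in $s$ now yields

$$\mathrm E\,g_1(X_1)^2\le\frac m9,\qquad \mathrm E\{\mathsf P_2\,g_1(X_1)\}^2\le\frac{m}{7(m-1)} .\tag{A.3}$$

Because $g_1$ does not involve observation 1, $\mathrm E\|g_1\|^2=\mathrm E\,g_1(X_1)^2$. Convexity gives (ii).

**The inner product.** The expectation of $H_i$ over observation $i$ is $\langle g_i,\tau-f\rangle$. By (A.2),

$$\widehat\Delta-\langle G,\tau-f\rangle=\frac1m\sum_i\mathsf P_iH_i ,$$

which has mean zero. The projections commute, so for $i\ne j$,

$$\mathrm E(\mathsf P_iH_i)(\mathsf P_jH_j)=\mathrm E(\mathsf P_i\mathsf P_jH_i)(\mathsf P_i\mathsf P_jH_j)\le\mathrm E(\mathsf P_2H_1)^2 .$$

By (A.3) and $|V-f(X)|\le3B/2$, the difference has second moment at most $\frac94B^2(\frac19+\frac17)=\frac47B^2$. Together with (i), this proves (iii). ∎

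**Proof of Proposition 3.2.** We first express the second inequality in (2) through a test. Let $n'=\lceil49n/\varepsilon^2\rceil$, and regard $\psi_{1,f}=\psi_f$ as a function of $n'$ pairs. Define

$$\psi_{2,f}=\mathbf 1\Big\{\Big|\sum_{i\le n'}w_f(X_i)\{R_i-f(X_i)\}\Big|>2\Big(\sum_{i\le n'}w_f(X_i)^2\Big)^{1/2}\Big\}.$$

Chebyshev's inequality, conditional on the covariates, gives $\mathrm E_f\psi_{2,f}\le1/4$. Under $\tau$, the first sum is within $3\sqrt{n'}\|w_f\|$ of $n'\langle w_f,\tau-f\rangle$ with probability at least $3/4$. The second sum is at most $4n'\|w_f\|^2$ with probability at least $3/4$. Hence $|\langle w_f,\tau-f\rangle|>7\|w_f\|/\sqrt{n'}$ implies $\mathrm E_\tau\psi_{2,f}\ge1/2$.

Put $\Delta_j(f)=\mathrm E_\tau\psi_{j,f}-\mathrm E_f\psi_{j,f}$. Since $\varepsilon<1/4$, both inequalities in (2) hold if $|\Delta_j(f)|\le\varepsilon$ for $j=1,2$.

Let $m=\lceil3B^2n'\rceil$, $\eta=\varepsilon^3/m$ and $K=\lfloor(N-m)/(2m)\rfloor$. Let $f_1$ be the clipped mean of the first $m$ scores, so that $\mathrm E\|f_1-\tau\|^2\le v(\tau)+B^2/m$. In round $r\le K$, apply Lemma A.1 to $f_r$ and $\psi_{j,f_r}$ for $j=1,2$. Compute $\widehat\Delta_1,\widehat\Delta_2$ from one fresh block of size $m$, and $G_1,G_2$ from another. Set

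$$f_{r+1}=\operatorname{clip}\big\{f_r+\eta(\widehat\Delta_1G_1+\widehat\Delta_2G_2)\big\}.$$

Clipping does not increase the distance to $\tau$. The two blocks are independent, and $\mathrm E\widehat\Delta_j^2\le13/9$. The lemma therefore gives

$$\mathrm E\{\|f_{r+1}-\tau\|^2\mid f_r\}\le\|f_r-\tau\|^2-2\eta\sum_{j}\Delta_j(f_r)^2+\eta^2m .$$

Summing over rounds,

$$\frac1K\sum_{r\le K}\mathrm E\sum_j\Delta_j(f_r)^2\le\frac{m\,v(\tau)+B^2}{2\varepsilon^3K}+\frac{\varepsilon^3}2 .$$

For $C(\varepsilon,B)$ large enough, $K\ge\{m\,v(\tau)+B^2\}/\varepsilon^6$, and the right side is at most $\varepsilon^3$. Draw $\widehat f$ uniformly from $f_1,\dots,f_K$. Markov's inequality completes the proof. ∎

**Proof of Proposition 3.3.** Let $\Pi$ be the projection onto $\mathcal C$. Apply Proposition 3.2 with $\psi_f=\psi$ and $w_f=f-\Pi f$, and put $\widehat w=w_{\widehat f}$. On the event (2), the rejection probability is at least $\beta-\varepsilon$ under $\widehat f$ and at most $\alpha$ under $\Pi\widehat f$. By (A.1), $\sqrt n\|\widehat w\|\ge\rho/2\ge2\varepsilon$. The projection inequality gives $\langle\widehat w,\widehat f-h\rangle\ge\|\widehat w\|^2$ for all $h\in\mathcal C$. Therefore

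$$\langle\widehat w,\tau-h\rangle\ge\|\widehat w\|^2-\varepsilon\|\widehat w\|/\sqrt n\ge\|\widehat w\|^2/2 .\qquad∎$$

**Proof of Proposition 3.4.** It suffices to prove the bound with $3\varepsilon/\sqrt n$ in place of $\varepsilon/\sqrt n$, for $\varepsilon\le\rho/4$. Let $\overline{f_-}$ be the average of $f_-(X_i)$ over $\lceil n/\varepsilon^3\rceil$ pairs. It is within $\varepsilon/\sqrt n$ of $W^*(f)$ with probability at least $1-\varepsilon$. Compute $\widehat L$ from the first $n$ of these pairs. Apply Proposition 3.2, with $\lceil n/\varepsilon^3\rceil$ in place of $n$, to

$$\psi_f=\mathbf 1\{\widehat L>\overline{f_-}+\varepsilon/\sqrt n\},\qquad w_f=\mathbf 1\{f<0\}.$$

We have $\mathrm E_f\psi_f\le\alpha+\varepsilon$. If $W^*(f)<g-2\varepsilon/\sqrt n$, then $\mathrm E_\tau\psi_f\ge\beta-\varepsilon$, and the first inequality in (2) fails. On the event (2), the set $\widehat A=\{\widehat f<0\}$ thus satisfies

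$$W(\widehat A)=W^*(\widehat f)-\langle w_{\widehat f},\tau-\widehat f\rangle\ge g-3\varepsilon/\sqrt n .\qquad∎$$

## Appendix B: Proof of the Upper Bounds in Proposition 3.1

Each step uses fresh observations. A bounded number of events fail, each with probability at most $\varepsilon$. We fix $\varepsilon\le\rho/4$ so that their total probability is at most $1-\beta$.

**Step 1: a score.** We construct a constant $d\in[-1/2,1/2]$ and a function $w\in\mathcal F$ such that

$$\langle w,\tau-d\rangle-\|w\|^2\ge\gamma ,\tag{B.1}$$

where $\gamma\le1/4$ is a known constant of order $1/n$. Put $\gamma'=\gamma/\{8\log(1/\gamma)\}$ and $\ell=\lceil C_1/\gamma'\rceil$, where $C_1$ is a large constant. Then $\ell=O(n\log n)$.

For $\mathcal H_0^{\rm harm}$, apply Proposition 3.3 to $\mathcal C=\{h\in\mathcal F:h\ge0\}$, using $O(n+n^2v)$ observations. Here $\widehat w=-\widehat f_-\le0$. Since $0\in\mathcal C$, we have $\langle\widehat w,\tau\rangle\ge\|\widehat w\|^2/2$. So (B.1) holds with $d=0$, $w=\widehat w/4$ and $\gamma=\rho^2/(64n)$.

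For $\mathcal H_0^{\rm hom}$, let $d$ be the clipped mean of $\ell$ scores. Apply Lemma A.1 with $f=d$, so that $\Delta\ge\rho$ by (1). Let $\bar G$ be the average of $\lceil12B^2/(\rho^2\varepsilon)\rceil$ independent copies of $G$. With probability at least $1-2\varepsilon$,

$$\langle\bar G,\tau-d\rangle\ge\rho/2,\qquad\|\bar G\|^2\le m/\varepsilon .$$

Then $w=\rho\varepsilon\bar G/(4m)$ satisfies (B.1) with $\gamma=\rho^2\varepsilon/(16m)$. Because $|\tau-d|\le1$, clipping $w$ does not decrease $w(\tau-d)-w^2$ at any point. So we may take $w\in\mathcal F$.

**Step 2: a level set.** Let $A_t=\{w>t\}$ for $t>0$ and $A_t=\{w<t\}$ for $t<0$. Define

$$J_c(t)=t\int_{A_t}(\tau-d)\,dQ-c\,t^2Q(A_t).$$

Let $\nu$ be the probability law with density $1/\{2|t|\log(1/\gamma)\}$ on $\gamma/2\le|t|\le1/2$. Over this range, $\int t\,\mathbf 1_{A_t}\,dt/|t|$ is pointwise within $\gamma/2$ of $w$, and $\int t^2\mathbf 1_{A_t}\,dt/|t|\le w^2/2$. Hence (B.1) gives $\int J_2\,d\nu\ge2\gamma'$.

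From $\ell$ observations compute

$$\xi_i(t)=\mathbf 1_{A_t}(X_i)\{t(V_i-d)-\tfrac32t^2\},\qquad\Xi(t)=\sum_i\xi_i(t).$$

Let $\lambda=1/(18B^2)$. We have $|\xi_i(t)|\le3B|t|\mathbf 1_{A_t}(X_i)$, and $e^y\le1+y+y^2$ for $|y|\le1$. Therefore

$$\mathrm Ee^{\lambda\Xi(t)}\le e^{\lambda\ell J_1(t)},\qquad\mathrm Ee^{-\lambda\Xi(t)}\le e^{-\lambda\ell J_2(t)} .$$

Put $\mathcal Z=\int e^{\lambda\Xi}d\nu$, and draw $\widehat t$ from the law $e^{\lambda\Xi}\nu/\mathcal Z$. The first bound gives $\mathrm E\{\mathcal Ze^{-\lambda\ell J_1(\widehat t)}\}\le1$. Two applications of Jensen's inequality and the second bound give

$$\mathrm E\big\{\mathcal Z^{-1}e^{\lambda\ell\int J_2d\nu}\big\}\le\mathrm E\int e^{\lambda(\ell J_2-\Xi)}d\nu\le1 .$$

Apply Markov's inequality to both variables and multiply. With probability at least $1-2\varepsilon$, and for large $C_1$,

$$J_1(\widehat t)\ge2\gamma'-\frac{2\log(1/\varepsilon)}{\lambda\ell}\ge\gamma' .$$

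On this event $A=A_{\widehat t}$ has positive mass. Since $\gamma'+t^2Q(A)\ge2|t|\sqrt{\gamma'Q(A)}$,

$$\operatorname{sign}(\widehat t)\,\{\delta(A)-d\}\sqrt{Q(A)}\ge2\sqrt{\gamma'} .\tag{B.2}$$

For $\mathcal H_0^{\rm harm}$, the sets $A_t$ with $t>0$ are empty, so $\widehat t<0$ on this event.

**Step 3: confirmation.** Take $\ell$ hold-out observations, with mean score $\bar V$. Suppose that $M$ of them fall in $A$, with mean score $\bar V_A$. If $M=0$, confirm nothing. Otherwise put $z=B\sqrt{2\log(2/\alpha)}$ and proceed as follows.

- For $\mathcal H_0^{\rm harm}$, let $\widehat A=A$. Confirm if $\sqrt M\,\bar V_A<-z$.
- For $\mathcal H_0^{\rm hom}$, let $\widehat A=A$ if $\widehat t>0$ and $\widehat A=A^c$ otherwise. Confirm if $\operatorname{sign}(\widehat t)\sqrt M(\bar V_A-\bar V)>2z$.

By Hoeffding's inequality, each one-sided tail beyond $z$ has probability at most $\alpha/2$, both for $\sqrt M\{\bar V_A-\delta(A)\}$ given $M$ and for $\sqrt\ell(\bar V-\delta_0)$. Since $M\le\ell$, a false claim is confirmed with probability at most $\alpha$.

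For power, (B.2) and $|\delta(A)-d|\le1$ give $Q(A)\ge4\gamma'$. By Chebyshev's inequality, $M\ge\ell Q(A)/2$ except with probability $1/C_1$. In that case,

$$\operatorname{sign}(\widehat t)\sqrt M\{\delta(A)-d\}\ge\sqrt{2C_1}.$$

The errors $\sqrt M|\bar V_A-\delta(A)|$ and $\sqrt\ell|\bar V-\delta_0|$ each exceed $B/\sqrt\varepsilon$ with probability at most $\varepsilon$. For $\mathcal H_0^{\rm hom}$, the same holds for $\sqrt\ell|d-\delta_0|$. Choose $C_1\ge1/\varepsilon$ with $\sqrt{2C_1}>2z+3B/\sqrt\varepsilon$. Outside the failure events, the claim is then true and is confirmed. Adding the sample sizes of the three steps gives both upper bounds. ∎

## Appendix C: Proofs of the Lower Bounds

We work in the benchmark experiment, where $V=R$ satisfies Assumption 3.1. We use two standard inequalities (Boucheron et al., 2013). The first is $\Pr(\chi^2_j\le j-t)\le e^{-t^2/(4j)}$. The second is the Gaussian Poincaré inequality: $\operatorname{Var}F(\theta)\le\mathrm E|\nabla F(\theta)|^2/k$ when $\theta$ is Gaussian with covariance at most $I/k$.

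**Proof of Proposition 4.1.** Let $k=\lfloor c_1(nv)^2\rfloor$ for a small constant $c_1$. We choose $C_0$ last, so $k$ may be assumed large. Let $Q_k$ be the standard normal law on $\mathbb R^k$. Let $Q$ equal $vQ_k$ plus an atom of mass $1-v$ outside $\mathbb R^k$. For a small absolute constant $\phi>0$, set

$$\tau_\theta(x)=\tfrac14\{e^{-1/2}+2\phi^2-\cos(\theta^\top x+\phi)\},\qquad x\in\mathbb R^k,$$

and let $\tau_\theta$ vanish at the atom. Then $\tau_\theta\in\mathcal F$ and $v(\tau_\theta)\le v$. The class consists of the $\tau_\theta$ with $\big||\theta|^2-1\big|\le\phi^2$.

(a) For $|f|\le1$, put $\mu=\int f\,dQ_k$ and $\Lambda=|\int xf(x)\,dQ_k|^2\le1$. Apply Hölder's inequality in the direction of $\int xf\,dQ_k$. The normal fourth moment is 3, so

$$\Lambda^{1/2}\le3^{1/4}\Big(\int|f|\,dQ_k\Big)^{3/4}.$$

Since $f_-=(|f|-f)/2$, it follows that

$$W^*(f)\ge v\,\Phi(\Lambda,\mu),\qquad\Phi(\Lambda,\mu)=\tfrac12\big(3^{-1/3}\Lambda_+^{2/3}-\mu\big).$$

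On the class, Gaussian integration gives, for small $\phi$,

$$\mu=\tfrac14\{e^{-1/2}+2\phi^2-e^{-|\theta|^2/2}\cos\phi\}\le\phi^2,\qquad\Lambda=\tfrac1{16}|\theta|^2e^{-|\theta|^2}\sin^2\phi\ge\phi^2/50 .$$

Because $\phi^{4/3}$ dominates $\phi^2$, we can fix $\phi$ and $g_0>0$ so that $\Phi\ge3g_0$ on the class.

Let $\ell=\lceil nv/2\rceil$. If fewer than $\ell$ observations fall in $\mathbb R^k$, set $\widehat L=0$. This happens with probability at most $4/(nv)$. Otherwise use the first $\ell$ of them to form

$$\widehat\mu=\frac1\ell\sum_iR_i,\qquad\widehat\Lambda=\frac1{\ell(\ell-1)}\sum_{i\ne j}R_iR_jX_i^\top X_j,\qquad\widehat L=v\{\Phi(\widehat\Lambda,\widehat\mu)-g_0\}.$$

The estimators $\widehat\mu$ and $\widehat\Lambda$ are unbiased. Their variances are at most $1/\ell$ and $4/\ell+2k/\{\ell(\ell-1)\}$, for every $f$. Both bounds are arbitrarily small when $c_1$ is small and $C_0$ is large. The function $\Phi$ is uniformly continuous. So $|\Phi(\widehat\Lambda,\widehat\mu)-\Phi(\Lambda,\mu)|\le g_0$ with probability arbitrarily close to one, uniformly in $f$. This proves (a).

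(b) Draw $\theta\sim N(0,I/k)$, and put $\zeta=\phi^2/2$. For small $c$, Markov's inequality shows that at most $\zeta k$ training observations fall in $\mathbb R^k$, except with probability $\varepsilon/4$. Work on that event, and let $\Pi$ project onto the orthogonal complement of their span.

Condition on the training data, on any randomization, and on $(I-\Pi)\theta$. The likelihood depends on $\theta$ only through $(I-\Pi)\theta$. Hence $\widehat A$ is fixed, while $\Pi\theta$ is still $N(0,\Pi/k)$.

The conditional mean of $\cos(\theta^\top x+\phi)$ is at most $e^{-|\Pi x|^2/(2k)}$. If $|\Pi x|^2\ge(1-2\zeta)k$, this is at most $e^{-1/2}+\phi^2$, so the conditional mean of $\tau_\theta(x)$ is at least $\phi^2/4$. The rank of $\Pi$ is at least $(1-\zeta)k$, so the remaining points $x$ have $Q_k$-mass at most $e^{-\zeta^2k/4}$.

Let $q=Q_k(\widehat A)$ and $F(\theta)=\int_{\widehat A}\tau_\theta\,dQ_k$, so that $W(\widehat A)=-vF(\theta)$. Suppose $q\ge e^{-c_2k}$, where $c_2\le\zeta^2/8$. For large $k$, the conditional mean of $F$ is at least

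$$\phi^2q/4-e^{-\zeta^2k/4}\ge\phi^2q/8 .$$

For a unit vector $u$ and $\lambda>0$, Jensen's inequality gives

$$\exp\Big(\frac\lambda q\int_{\widehat A}|u^\top x|\,dQ_k\Big)\le\frac{2e^{\lambda^2/2}}q .$$

Optimizing over $\lambda$ yields $|\nabla F|\le\frac q4\sqrt{2\log(2/q)}$. By the Poincaré and Chebyshev inequalities, the conditional probability that $F<0$ is at most

$$\frac{8\log(2/q)}{\phi^4k}\le\frac{16c_2}{\phi^4}\le\frac\varepsilon4$$

when $c_2$ is small and $k$ is large.

The event $\{F<0,\ q\ge e^{-c_2k}\}$ thus has overall probability at most $\varepsilon/2$. For small $c$ it contains the event in (b). The class has prior probability at least $1/2$ for large $k$, so some member of it satisfies (b). ∎

**Proof of Proposition 4.2.** (a) Let $Q$ be uniform on $[-1,1]$. The class contains the single function

$$\tau(x)=\tfrac14\operatorname{sign}(x)\min\{1,\sqrt{p/|x|}\}.$$

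Choose $p$ so that $\|\tau\|^2=p\log(e/p)/16$ equals $C_2/n$, for a large constant $C_2$. Then $v(\tau)=C_2/n$, and $1/p$ has order $n\log n$.

Put $w=\tau_-$ and $\Sigma=\sum_iw(X_i)^2$. Let $S_1=\sum_iw(X_i)R_i$ and $S_2=\sum_iw(X_i)(R_i-\bar R)$. Reject $\mathcal H_0^{\rm harm}$ if $S_1<-\sqrt{\Sigma/\alpha}$, and reject $\mathcal H_0^{\rm hom}$ if $S_2<-\sqrt{\Sigma/\alpha}$. Under its null and given the covariates, each statistic has nonnegative mean and variance at most $\Sigma$. Both tests therefore have level $\alpha$ under every covariate law.

Under $\tau$, the statistic $S_1$ has mean $-C_2/2$ and variance at most $C_2/2$, and $\mathrm E\Sigma=C_2/2$. Also $|S_2-S_1|\le|\bar R|\sqrt{n\Sigma}$ and $n\mathrm E\bar R^2=1$. Both tests thus have power at least $\beta$ for large $C_2$.

For every set $A$,

$$\int_A|\tau|\,dQ\le\frac14\int_0^{Q(A)}\sqrt{p/u}\,du=\frac12\sqrt{p\,Q(A)} .$$

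Given $\widehat A$, obtain $\tau'$ from $\tau$ by subtracting its mean on $\widehat A$ and its mean on $\widehat A^c$, respectively. Then $\tau'\in\mathcal F$ and $\|\tau-\tau'\|^2\le p/2$. Either claim about $\widehat A$ is false under $\tau'$. By (A.1), the confirmation probability under $\tau$ is at most $\alpha+\sqrt{Np/2}$. Hence $N^*(\mathcal A)\ge2\rho^2/p$.

(b) Let $k=\lfloor c_3n^2/\log^4n\rfloor$ and $a=1/(40\log k)$. Let $Q$ be uniform on $[0,1]$, divided into $k$ pairs of equal cells. For $\theta\in\{-1,1\}^k$, the two cells of pair $j$ have effects $a(1+2\theta_j)$ and $a(1-2\theta_j)$.

Let $M$ count the pairs in which both cells are occupied. In each such pair, multiply the first signs observed in the two cells. Reject if the sum of these products is less than $-\sqrt{2M\log(1/\alpha)}$. Given the cell memberships, the products are independent signs. Under the null their means are nonnegative, whatever the covariate law. Hoeffding's inequality gives level $\alpha$.

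On the class, each product has mean $-3a^2$. For large $n$,

$$\mathrm EM\ge k\,n(n-1)(2k)^{-2}(1-1/k)^{n-2}\ge n^2/(5k).$$

Increasing functions of disjoint groups of multinomial counts are nonpositively correlated (Joag-Dev and Proschan, 1983), so $\operatorname{Var}M\le\mathrm EM$. For small $c_3$, the quantity $Ma^4$ therefore exceeds any prescribed constant with probability tending to one. The power is then at least $\beta$.

Now let $N\le k$, and draw $\theta$ uniformly. No pair has more than $\log k$ training observations, except with probability at most $k/\lceil\log k\rceil!=o(1)$. Each observation changes the log odds of the corresponding $\theta_j$ by at most $5a$. On this event, the $\theta_j$ are conditionally independent given the training data, with means in $[-1/16,1/16]$.

Write $q=Q(\widehat A)$. Then

$$\int_{\widehat A}\tau\,dQ=aq+2a\sum_jb_j\theta_j,\qquad\text{where }\ \sum_j|b_j|\le q\ \text{ and }\ \max_j|b_j|\le1/k .$$

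This integral has conditional mean at least $aq/2$ and conditional variance at most $4a^2q/k$. There are two cases.

- If $q\ge(\log k)/k$, the claim is true with conditional probability at most $16/\log k$.
- If $q<(\log k)/k$, setting the effect to zero on $\widehat A$ makes the claim false. By (A.1), this changes the confirmation probability by at most $3a\sqrt{Nq}=o(1)$.

The average confirmation probability is thus at most $\alpha+o(1)$. So $N^*(\mathcal A)>k$ for large $n$. ∎

**Proof of the lower bounds in Proposition 3.1.** For large $C_0$, the condition $C_0/n\le v\le1/4$ makes $n$ large and admits the class of Proposition 4.2(a). This gives the term $n\log n$ in both parts.

For the term $n^2v$, take the class of Proposition 4.1 with $\varepsilon=\rho/3$. It is detectable by the test $\mathbf 1\{\widehat L>0\}$. Consider a procedure with $N\le cn^2v$, and take the $\tau$ supplied by part (b). Except with probability $\rho/3$, either the claim about $\widehat A$ is false, or it becomes false when $\tau$ is set to zero on a set of mass at most $ve^{-c(nv)^2}$. The hold-out sample meets that set with probability at most $Nve^{-c(nv)^2}$. The confirmation probability is therefore at most

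$$\alpha+\rho/3+c(nv)^2e^{-c(nv)^2},$$

which is less than $\beta$ for large $C_0$. The larger of the two lower bounds is at least half their sum. ∎

## Appendix D: Proof of Proposition 5.1

Condition on the nuisance estimators. Then $|\widehat V|\le B/2$ and $\mathrm E\{V\mid X\}=\tau(X)+b(X)$, where

$$b(X)=\mathrm E\Big\{(\widehat\pi-\pi)\Big(\frac{\widehat\mu_1-\mu_1}{\widehat\pi}+\frac{\widehat\mu_0-\mu_0}{1-\widehat\pi}\Big)\,\Big|\,X\Big\}.$$

The Jensen and Cauchy–Schwarz inequalities give $\sqrt N\|b\|\le r_N/\kappa$. The pairs $(X_i,V_i/B)$ follow the benchmark law with effect $(\tau+b)/B\in\mathcal F$. Under the benchmark law with effect $\tau/B$, the scores would satisfy Assumption 3.1 exactly. By (A.1), the probability of any event differs between these two laws by at most $\sqrt N\|b\|/B\le r_N$. ∎
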